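# Into How Many Sectors Must a Market Be Cut for Naïve 1/N Diversification to Be Nearly Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Zhou (2022) show that the $1/N$ rule is asymptotically optimal in a one-factor market with diversifiable risks. We determine how much of this result survives without a factor structure. We assume that variances and the maximal Sharpe ratio are bounded, and that expected excess returns and covariance eigenvalues are bounded below by positive constants. First, for any fixed tolerance, every such market of $N$ assets splits into $O(N^{1/3})$ sectors, in each of which equal weighting nearly attains the sector's maximal Sharpe ratio. Second, for small tolerances, a two-factor market already needs this many. Third, given the covariance matrix and $T$ iid normal observations, sectors of at least $n\to\infty$ assets can be formed with vanishing worst-case average loss if and only if $n=o(\min\{T+\log N,\,N^{2/3}\})$. When the covariance matrix is also unknown, the threshold $N^{2/3}$ remains exact for $T\ge N^{2/3}\log N$.

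*JEL Classification:* C44, C58, G11, G12

*Keywords:* naïve diversification; Sharpe ratio; sectors; factor models; minimax lower bound.

## 1. Introduction

The mean-variance rule of Markowitz (1952) needs inputs that are hard to estimate, and DeMiguel, Garlappi and Uppal (2009) find that its estimated versions often fail to outperform equal weighting. Yuan and Zhou (2022) give two reasons. The usual estimated rules stay away from the optimal Sharpe ratio when the number of assets is proportional to the sample size. In addition, the $1/N$ rule is itself asymptotically optimal when one factor prices the assets and the remaining risks diversify away. This second result, their Proposition 3, requires no data.

Yuan and Zhou note that the result fails in a general multi-factor model. They also remark that $1/N$ may still be hard to beat within a sector, where one index carries most of the systematic risk. The remark raises three questions. Does a market with many factors always have large sectors in which equal weighting is nearly optimal? How many such sectors does it take to cover the market? Can an investor find them?

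We answer these questions for markets with bounded variances and a bounded maximal Sharpe ratio, whose expected excess returns and covariance eigenvalues are bounded below by positive constants. A sector can be any subset of the assets. Its loss is the fraction of its maximal squared Sharpe ratio that equal weighting gives up, with short sales allowed in the comparison.

Our first contribution is an existence result that uses no factor model. For $N\ge\varepsilon^{-5}$, every such market can be partitioned into $O((N/\varepsilon)^{1/3})$ sectors, each with loss at most $\varepsilon$. For fixed $\varepsilon$, the same order of sectors also allows their equal-weighted funds to span a nearly optimal portfolio of the whole market.

Our second contribution is a lower bound that matches this count in both $N$ and small $\varepsilon$. It comes from a market with two factors, one of them unpriced. Thus one factor needs one sector, two factors can need order $N^{1/3}$ sectors, and no number of factors needs a higher order.

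Our third contribution concerns estimation. Suppose the investor knows the covariance matrix and has $T$ iid normal observations. For sectors of at least $n$ assets, the minimax average loss is of order

$$
\min\left\{1,\ \frac{n^{3/2}}{N}+\frac{n}{T+\log N}\right\},
$$

up to an additive $O(1/n)$ term. In particular, with a fixed sample size, optimality can be guaranteed only for sectors of $o(\log N)$ assets.

Earlier work on the optimality of $1/N$ takes the set of assets as given. Pflug, Pichler and Wozabal (2012) obtain the rule under extreme ambiguity. Noguer i Alonso (2026) studies exact optimality conditions and their perturbations, and Feng, Huang, Wang and Zhang (2026) give a covariance-based diagnostic. López de Prado (2016) clusters assets before allocating among them. Da, Nagel and Xiu (2024) bound what can be earned from estimated alphas. To our knowledge, the size and number of sectors that make $1/N$ nearly efficient have not been determined before.

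Mathematically, the nearest question we know concerns nearly regular induced subgraphs (Alon, Krivelevich and Sudakov (2008)), because under equal means $1/N$ is efficient exactly when the covariance matrix has equal row sums. That work equalizes row sums up to a fixed ratio, while our examples require relative accuracy of order $n^{-1/2}$. Our construction is a discrete, smoothed relative of Dupin's classical observation that extremal cuts of a convex body pass through the centroids of their sections (see Nagy, Schütt and Werner (2019)). We also use the sampling method of Deville and Tillé (1998). The $\log N$ upper bound borrows principal components followed by rounding from Boedihardjo, Strohmer and Vershynin (2024) and Jain, Sah and Sawhney (2022).

The results have limitations. They are worst-case rates, and the constants are too large for calibration. The sectors need not resemble industries, and we do not analyze the time needed to compute them. We do not show that the $O(1/n)$ term is necessary. With an unknown covariance matrix and $T<N^{2/3}\log N$, our necessary and sufficient conditions differ by logarithmic factors.

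Section 2 constructs the sectors, Section 3 gives the two-factor example, and Section 4 treats estimation. Section 5 concludes, and the appendix contains the proofs.

## 2. Optimality of $1/N$ within sectors

Let $R$ be the vector of excess returns on $N$ risky assets, with mean $\mu$ and covariance matrix $\Sigma$. Fix constants $0<\sigma<1$ and $0<a<s\sqrt{1-\sigma^2}$. Let $\mathcal M_N$ be the set of markets $(\mu,\Sigma)$ such that, for all $i$,

$$
\Sigma_{ii}\le 1,\qquad \Sigma\succeq\sigma^2I_N,\qquad \mu_i\ge a,\qquad SR=\sqrt{\mu^\top\Sigma^{-1}\mu}\le s. \tag{1}
$$

The first condition fixes the units, and the second gives every asset some idiosyncratic risk. The third makes every asset worth buying on its own, and the last excludes near-arbitrage. Note that $\mu_i\le s$, and that every subset of the assets also satisfies (1).

The restriction on $a$ is needed for large markets to exist, apart from the boundary case. Indeed, the $1/N$ portfolio has mean at least $a$ and variance at most $1-\sigma^2+\sigma^2/N$. Throughout, $c$ and $C$ denote positive constants that depend only on $(\sigma,a,s)$ and may change from line to line.

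For a sector $S$ of $n$ assets, let $w_S$ put weight $1/n$ on each member and zero elsewhere. Let $\mu_S$ and $\Sigma_S$ be the moments of the members. Define

$$
SR_S=\sqrt{\mu_S^\top\Sigma_S^{-1}\mu_S},\qquad
\ell(S)=1-\frac{(w_S^\top\mu)^2}{(w_S^\top\Sigma w_S)\,SR_S^2}\in[0,1]. \tag{2}
$$

The loss $\ell(S)$ has a direct meaning in the model of Yuan and Zhou. Regress each member on the sector's own tangency portfolio. Then $\ell(S)$ is the variance of the average residual divided by $w_S^\top\Sigma w_S$, and the latter lies in $[a^2/s^2,1]$. Hence $\ell(S)\to0$ is exactly their diversifiability condition (20), applied to the sector. They assume this condition, and our first result obtains it by selecting the assets.

**Proposition 1:** *For every market in $\mathcal M_N$ and every $1\le n\le N$, there is a sector $S$ of exactly $n$ assets with*

$$
\ell(S)\le\frac{4s^2}{a^2}\,\frac1n+\frac{50s^4}{a^4\sigma^2}\,\frac{n^3}{N^2}. \tag{3}
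$$

The loss vanishes whenever $n\to\infty$ and $n=o(N^{2/3})$, whatever the number of factors. The first term has the same order as the usual diversification bound in a one-factor market with uncorrelated residuals. The second is the cost of dropping the factor assumption.

The construction does not look for assets with similar loadings, which become scarce as factors are added. It looks for assets whose expected returns are nearly proportional to their covariances with one index. This is a single linear restriction, and imposing it with accuracy $n^{-1/2}$ should leave about $Nn^{-1/2}$ assets. The difficulty is that the index must be the average of the assets it selects. We obtain this consistency, together with the required number of assets, from the first-order conditions of one maximization problem.

Repeated use of Proposition 1 covers the market.

**Corollary 1:** *For $0<\varepsilon<1$, every market in $\mathcal M_N$ can be partitioned into at most $C\{(N/\varepsilon)^{1/3}+\varepsilon^{-2}\}$ sectors, each with $\ell(S)\le\varepsilon$.*

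Optimality within each sector need not imply that the sector funds suffice for the whole market. Both properties can be arranged together.

**Corollary 2:** *For $0<\varepsilon<1$, there is a constant $C_\varepsilon$, depending only on $(\varepsilon,\sigma,a,s)$, with the following property. Every market in $\mathcal M_N$ can be partitioned into at most $C_\varepsilon N^{1/3}$ sectors, each with $\ell(S)\le\varepsilon$, such that some linear combination of the funds $w_S$ has Sharpe ratio at least $\sqrt{1-\varepsilon}\,SR$.*

## 3. Limits of $1/N$

Our lower bounds use exact factor models without pricing errors,

$$
R_i=b f_0+\kappa\, g_i^\top f+\sigma u_i,\qquad i=1,\ldots,N. \tag{4}
$$

Here $f_0\sim N(\theta,1)$, $f\sim N(\lambda,I_K)$ and the $u_i\sim N(0,1)$ are independent, and $\|g_i\|\le1$. We set $b=\sqrt{1-\sigma^2-\kappa^2}$ and $\theta=(a+\kappa^2)/b$, and fix $\kappa>0$ so small that

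$$
\kappa^2\le b^2/2,\qquad \theta^2+\kappa^2\le s^2.
$$

This is possible because $a<s\sqrt{1-\sigma^2}$. Since $\mu_i=a+\kappa^2+\kappa g_i^\top\lambda$ and $SR^2\le\theta^2+\|\lambda\|^2$, the market belongs to $\mathcal M_N$ whenever $\|\lambda\|\le\kappa$.

**Proposition 2:** *In the two-factor market (4) with $K=1$, $\lambda=0$ and $g_i=2/3+i/(3N)$, every sector of $n\ge2$ assets has*

$$
\ell(S)\ge c\min\{1,\ n^3/N^2\}. \tag{5}
$$

All assets in this market have the same expected return, and the second factor is unpriced. Once a sector is large, its loadings are dispersed enough for a long-short position to hedge that factor cheaply. Equal weighting leaves it unhedged.

**Corollary 3:** *Let $k(N,\varepsilon)$ be the least $k$ such that every market in $\mathcal M_N$ can be partitioned into at most $k$ sectors, each with loss at most $\varepsilon$. There is $\varepsilon_0=\varepsilon_0(\sigma,a,s)>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $N\ge\varepsilon^{-5}$,*

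$$
c\,(N/\varepsilon)^{1/3}\le k(N,\varepsilon)\le C\,(N/\varepsilon)^{1/3}. \tag{6}
$$

## 4. Finding the sectors

The sectors above depend on the true parameters. Suppose now that the investor observes $T$ iid returns from $N(\mu,\Sigma)$ and knows the constants in (1). For $2\le n\le N$, an *$n$-rule* is a possibly randomized rule that returns a partition $\mathcal P$ of the assets into sectors of at least $n$ members. We evaluate it by the average loss per asset,

$$
L(\mathcal P)=\sum_{S\in\mathcal P}\frac{|S|}{N}\,\ell(S). \tag{7}
$$

### 4.1. Case 1: known $\Sigma$

Covariances are much easier to estimate than means, so we first allow the rule to depend on $\Sigma$. For $T\ge0$, define

$$
L^*(n,N,T)=\inf_{n\text{-rules}}\ \sup_{(\mu,\Sigma)\in\mathcal M_N}E[L(\mathcal P)].
$$

**Proposition 3:** *For all $2\le n\le N$ and $T\ge0$,*

$$
L^*(n,N,T)\le C\left(\frac1n+\frac{n^{3/2}}N+\frac n{T+\log N}\right). \tag{8}
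$$

When $T>\log N$, the rule applies the construction of Section 2 to truncated sample means. Otherwise it ignores the data and first groups the assets by about $\log N$ principal components. The bound on $SR$ forces expected returns to be close, on average, within these groups.

The next result shows that no rule improves the last two terms.

**Proposition 4:** *For all $2\le n\le N$ and $T\ge0$,*

$$
L^*(n,N,T)\ge c\min\left\{1,\ \frac{n^{3/2}}N+\frac n{T+\log N}\right\}. \tag{9}
$$

*This holds even if the supremum is restricted to the exact factor models (4).*

The term $n^{3/2}/N$ is the square root of the corresponding term in (3). A partition must place every asset, and a market can contain about $n^{3/2}$ assets that spoil any sector of size at least $n$ that they join. The other term reflects risk premia spread over too many factors to be learned.

**Corollary 4:** *Along any sequence with $n\to\infty$, we have $L^*(n,N,T)\to0$ if and only if*

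$$
n=o\big(\min\{T+\log N,\ N^{2/3}\}\big). \tag{10}
$$

There are three regimes. If $T\le\log N$, the data do not change the threshold, and the sectors must have $o(\log N)$ members. If $\log N\le T\le N^{2/3}$, the condition is $n/T\to0$. This is also when the plug-in bias factor studied by Yuan and Zhou tends to one, so in this range naïve diversification has no worst-case advantage in the order of the number of assets it can handle. If $T\ge N^{2/3}$, more data no longer raise the threshold.

### 4.2. Case 2: unknown $\Sigma$

The lower bound (9) still applies when $\Sigma$ is withheld. For the upper bound, we run the construction on estimated moments.

**Proposition 5:** *For $2\le n\le N$ and $T\ge2$, there is an $n$-rule that uses neither $\mu$ nor $\Sigma$ and satisfies*

$$
\sup_{(\mu,\Sigma)\in\mathcal M_N}E[L(\mathcal P)]\le C\left(\frac1n+\frac{n^{3/2}}N+\frac{n\log N}{T}\right). \tag{11}
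$$

Combining (9) and (11) gives the following.

**Corollary 5:** *Suppose that both moments are unknown, $T\ge N^{2/3}\log N$ and $n\to\infty$. The worst-case expected loss over $\mathcal M_N$ can be made to vanish if and only if $n=o(N^{2/3})$.*

This covers $N/T\to\eta$ for every $0<\eta<\infty$. The rule never inverts the sample covariance matrix, so it treats $N<T$ and $N>T$ alike.

## 5. Conclusion

Under the bounds in (1), the one-factor optimality of $1/N$ extends to any covariance structure once the market is divided into sectors. For a small fixed tolerance, order $N^{1/3}$ sectors suffice, and two factors can make that many necessary. With normal returns and a known covariance matrix, the largest sectors that can be formed reliably are governed by $\min\{T+\log N,N^{2/3}\}$. It remains open whether the logarithm in (11) can be removed. It would also be useful to measure how far actual markets are from the worst case.

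## A Proofs

We begin with two lemmas. The first bounds the loss of a given sector, and the second constructs a sector.

**Lemma 1:** *For a market in $\mathcal M_N$, a sector $S$, any $p\in\mathbb R^N$ and any real $t$,*

$$
\ell(S)\le\frac{2s^2}{a^2}\left[(w_S-p)^\top\Sigma(w_S-p)+\frac1{\sigma^2}\sum_{i\in S}\big((\Sigma p)_i-t\mu_i\big)^2\right]. \tag{A.1}
$$

*Proof:* Let $v=w_S^\top\Sigma w_S$. Since $a\le w_S^\top\mu\le s\sqrt v$, we have $v\ge a^2/s^2$. Write $\|y\|_*^2=y^\top\Sigma_S^{-1}y$. Minimizing a quadratic in $t$ shows that

$$
\|(\Sigma w_S)_S-t\mu_S\|_*^2=v-2t\,w_S^\top\mu+t^2SR_S^2\ge v\,\ell(S).
$$

The vector on the left is the sum of $(\Sigma(w_S-p))_S$ and $(\Sigma p)_S-t\mu_S$. The squared norm of the first is the variance of the linear projection of $(w_S-p)^\top R$ on the returns in $S$. It is therefore at most $(w_S-p)^\top\Sigma(w_S-p)$. For the second, use $\Sigma_S^{-1}\preceq\sigma^{-2}I$. The result follows from $\|y+z\|_*^2\le2\|y\|_*^2+2\|z\|_*^2$. □

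**Lemma 2:** *Let $\Gamma$ be a positive definite $M\times M$ matrix with $\Gamma_{ii}\le1$, and let $\nu\in[a,s]^M$. Put $A=5s/a$, and let $n$ be a positive integer with $M\ge An$. Then there are a set $S$ of $n$ indices, a probability vector $p$ and a number $t\in[0,2/a]$ such that*

$$
|(\Gamma p)_i-t\nu_i|\le\frac{An}M\quad(i\in S),\qquad (w_S-p)^\top\Gamma(w_S-p)\le\frac2n. \tag{A.2}
$$

*Proof:* Let $h_i$ be the columns of $\Gamma^{1/2}$. They are linearly independent and have norm at most one. Put $\omega=An/M\le1$ and

$$
\phi(x)=\max\{1-|x|/\omega,\,0\},\qquad \Phi(x)=\int_{-\infty}^x\phi(y)\,dy.
$$

Let $(z,r)$ maximize the continuously differentiable function

$$
F(z,r)=\sum_{i=1}^M\Phi(h_i^\top z-r\nu_i)+\frac{a\omega M}5\,r
$$

over $\|z\|\le1$ and $0\le r\le2/a$. Write $\phi_i=\phi(h_i^\top z-r\nu_i)\in[0,1]$.

At $r=2/a$, every argument of $\Phi$ is at most $-1\le-\omega$, so $F=2\omega M/5$. This is less than $F(0,0)=\omega M/2$. Hence the maximizer has $r<2/a$, and so $\partial F/\partial r\le0$ there. This gives

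$$
\sum_i\phi_i\ge\frac1s\sum_i\phi_i\nu_i\ge\frac{a\omega M}{5s}=n.
$$

Let $p_i=\phi_i/\sum_j\phi_j\le1/n$ and $\bar h=\sum_ip_ih_i$. Linear independence gives $\bar h\ne0$. The gradient of $F$ in $z$ is a positive multiple of $\bar h$, so optimality on the unit ball forces $z=\bar h/\|\bar h\|$.

Whenever $p_i>0$, we have $|h_i^\top z-r\nu_i|<\omega$. Multiply by $\|\bar h\|\le1$ and set $t=r\|\bar h\|$. Since $h_i^\top\bar h=(\Gamma p)_i$, the first inequality in (A.2) holds on the support of $p$.

We choose $S$ inside this support by the pivotal method of Deville and Tillé (1998). Start with $\pi=np\in[0,1]^M$, whose coordinates sum to the integer $n$. If the current vector has a fractional coordinate, it has two, say $i$ and $j$. Add $\Delta$ to one and subtract $\Delta$ from the other. Here $\Delta$ takes the two extreme values that keep both in $[0,1]$, with probabilities that give it conditional mean zero.

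Each step makes another coordinate integral. The process therefore ends at the indicator $\chi$ of a set $S$ of size $n$ inside the support of $p$, with $E[\chi]=\pi$. Martingale increments are orthogonal and $\|h_i-h_j\|\le2$, so

$$
E\Big\|\sum_i(\chi_i-\pi_i)h_i\Big\|^2\le4\sum_{\text{steps}}E[\Delta^2]=2E\|\chi-\pi\|^2=2\sum_i\pi_i(1-\pi_i)\le2n.
$$

Some outcome satisfies this bound. Dividing by $n^2$ proves the second inequality. □

**Proof of Proposition 1:** If $N<An$, the right side of (3) exceeds one. Otherwise apply Lemma 2 with $(\nu,\Gamma)=(\mu,\Sigma)$ and substitute (A.2) into (A.1). □

**Proof of Corollary 1:** By Proposition 1, any $M$ assets contain a sector of any size $n\le M$ with loss at most $C_1(1/n+n^3/M^2)$, for a constant $C_1\ge1$. When $M$ assets remain, take

$$
n=\left\lfloor(\varepsilon M^2/(2C_1))^{1/3}\right\rfloor.
$$

If $M\ge C_2\varepsilon^{-2}$ with $C_2$ large enough, then $n\ge2C_1/\varepsilon$, so we can remove a sector of this size with loss at most $\varepsilon$. Each removal lowers $M^{1/3}$ by at least $n/(3M^{2/3})\ge c\varepsilon^{1/3}$. Thus there are at most $C(N/\varepsilon)^{1/3}$ removals. The fewer than $C_2\varepsilon^{-2}$ remaining assets become singletons, which have zero loss. □

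**Proof of Corollary 2:** Let $z=\Sigma^{-1}\mu/SR$, so that $z^\top\Sigma z=1$ and $\|z\|\le1/\sigma$. Put $\rho=\sigma\sqrt\varepsilon$ and $d_i=|z_i|+N^{-1/2}$. Then $\sum_id_i^2\le4/\sigma^2$.

Consider the grid of points $\pm t_j$, where $t_j=N^{-1/2}\{(1+\rho)^j-1\}$ for $j\ge0$. Each $z_i$ lies in a grid interval of length at most $\rho d_i$. Round the coordinates to the endpoints of these intervals, independently and without bias, to obtain $y$. Then

$$
E[(y-z)^\top\Sigma(y-z)]=\sum_i\Sigma_{ii}\operatorname{var}(y_i)\le\frac{\rho^2}4\sum_id_i^2\le\varepsilon.
$$

Fix an outcome satisfying this bound. In the inner product defined by $\Sigma$, the angle between $y$ and $z$ is acute and has squared sine at most $\varepsilon$. The Sharpe ratio of $y$ is $SR$ times the cosine, so it is at least $\sqrt{1-\varepsilon}\,SR$.

Since $|y_i|+N^{-1/2}\le2d_i$, at most $16\sigma^{-2}N(1+\rho)^{-2j}$ assets have $|y_i|=t_j$. Apply Corollary 1 separately to each level set of $y$. A level set of size $M\ge1$ needs at most $C\varepsilon^{-2}M^{1/3}$ sectors. Summing the resulting geometric series gives at most $C_\varepsilon N^{1/3}$ sectors. The vector $y$ is constant on each, so it is a linear combination of the $w_S$. □

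**Proof of Proposition 2:** Consider (4) with $K=1$, $\lambda=0$ and any loadings in $[1/3,1]$. For a sector $S$ of size $n$, let $\bar g$ be its average loading and $Q=\sum_{i\in S}(g_i-\bar g)^2$. The portfolio with weights $1/n-t(g_i-\bar g)$ on $S$ has the same mean as $w_S$. Its variance is

$$
b^2+\kappa^2(\bar g-tQ)^2+\sigma^2(1/n+t^2Q).
$$

Minimizing over $t$ lowers this from its value at $t=0$ by $\kappa^4\bar g^2Q/(\kappa^2Q+\sigma^2)$. The variance at $t=0$ is at most one, and $\kappa^2+\sigma^2\le1$. Hence

$$
\ell(S)\ge\frac{\kappa^4}9\min\{1,Q\}. \tag{A.3}
$$

If $n\ge2$ and the loadings are distinct points of an arithmetic progression with spacing $1/(3B)$, then

$$
Q=\frac1n\sum_{\substack{i,j\in S\\ i<j}}(g_i-g_j)^2\ge\frac{n^3-n}{108B^2}\ge\frac{n^3}{144B^2}. \tag{A.4}
$$

Taking $B=N$ proves (5). □

**Proof of Corollary 3:** For $N\ge\varepsilon^{-5}$, we have $\varepsilon^{-2}\le(N/\varepsilon)^{1/3}$, so Corollary 1 gives the upper bound. Let $\varepsilon_0\le1$ be the constant in (5). In the market of Proposition 2, every sector with loss at most $\varepsilon<\varepsilon_0$ has at most $(\varepsilon N^2/\varepsilon_0)^{1/3}$ members. This includes singletons, because $\varepsilon N^2\ge1$. The lower bound follows. □

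The upper bounds of Section 4 use the following procedure. Its inputs are a division of the assets into $k$ groups, a vector $\nu\in[a,s]^N$, and a positive definite $\Gamma$ with $\Gamma_{ii}\le1$. Within each group, remove sectors of size $n$ by Lemma 2 until fewer than $An$ assets remain. Then add all leftover assets to one of the sectors. If no sector was formed, use the whole market as a single sector.

**Lemma 3:** *For a market in $\mathcal M_N$, let $\xi=\max_{i,j}|\Gamma_{ij}-\Sigma_{ij}|$. The procedure gives*

$$
L(\mathcal P)\le C\left(\frac1n+\frac{kn^{3/2}}N+n\xi^2+\frac nN\|\nu-\mu\|^2\right). \tag{A.5}
$$

*If the procedure is run with all input means equal to $a$, then (A.5) holds for every $\nu\in[a,s]^N$ that is constant on each group.*

*Proof:* Consider a sector removed when $M$ assets remain in its group, and extend its vector $p$ by zeros. Since $\|p\|_1=1$ and $\|w_S-p\|_1\le2$, (A.2) gives

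$$
|(\Sigma p)_i-t\mu_i|\le\frac{An}M+\xi+\frac2a|\nu_i-\mu_i|\qquad(i\in S),
$$

$$
(w_S-p)^\top\Sigma(w_S-p)\le\frac2n+4\xi\le\frac4n+2n\xi^2.
$$

By Lemma 1 and $\ell(S)\le1$,

$$
\ell(S)\le C\min\left\{1,\frac{n^3}{M^2}\right\}+C\left(\frac1n+n\xi^2+\sum_{i\in S}(\nu_i-\mu_i)^2\right).
$$

The $j$th sector from the last in a group has $M\ge jn$, and $\sum_{j\ge1}\min\{1,n/j^2\}\le C\sqrt n$. Multiply by $n/N$ and sum over the sectors. The enlarged sector has at most $(kA+1)n$ members, so charging it a loss of one adds at most $Ckn/N$. The same charge covers the case in which no sector was formed. This proves (A.5).

For the last claim, suppose that (A.2) holds with means $a$ and multiplier $t$. For any constant $\nu_0\in[a,s]$, it also holds with means $\nu_0$ and multiplier $ta/\nu_0\in[0,2/a]$. The argument above then applies unchanged. □

**Proof of Proposition 3:** Take $\Gamma=\Sigma$. If $T>\log N$, use one group and let $\nu_i$ be the sample mean truncated to $[a,s]$. Then $E\|\nu-\mu\|^2\le N/T$, and Lemma 3 gives (8).

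Now let $T\le\log N$. We may assume $n\le\log N$, since otherwise (8) follows from $L\le1$. Let $h_i$ be the columns of $\Sigma^{1/2}$ and $m=\Sigma^{-1/2}\mu$, so that $\mu_i=h_i^\top m$ and $\|m\|\le s$. Put $d=\lceil(\log N)/6\rceil$, and let $P$ project on the $d$ leading eigenvectors of $N^{-1}\sum_ih_ih_i^\top$. This matrix has trace at most one, so its remaining eigenvalues are at most $1/d$. Therefore

$$
\frac1N\sum_i\big((h_i-Ph_i)^\top m\big)^2\le\frac{s^2}d.
$$

Round the $d$ coordinates of $Ph_i$ in this eigenbasis to adjacent multiples of $d^{-1/2}$, independently and without bias. Call the result $\tilde h_i$. The rounding error has mean zero and covariance at most $I/(4d)$, so

$$
E\left[\frac1N\sum_i(\tilde h_i^\top m-\mu_i)^2\right]\le\frac{5s^2}{4d}. \tag{A.6}
$$

Group together the assets with the same $\tilde h_i$. The coordinates of $\sqrt d\,\tilde h_i$ form an integer vector with $\ell_1$ norm at most $2d$. Thus the number of groups satisfies

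$$
k\le e^{2d}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^d\le e^{3d}\le e^3\sqrt N.
$$

Run the procedure on these groups with all input means equal to $a$. This rule does not use $\mu$. To analyze it, apply the last claim of Lemma 3 with $\nu_i$ equal to $\tilde h_i^\top m$ truncated to $[a,s]$. By (A.6),

$$
E[L(\mathcal P)]\le C\left(\frac1n+\frac{n^{3/2}}{\sqrt N}+\frac n{\log N}\right).
$$

For $n\le\log N$, the middle term is at most $Cn/\log N$. This proves (8). □

**Proof of Proposition 4:** It suffices to prove the lower bounds $c\min\{1,n^{3/2}/N\}$ and $c\min\{1,n/(T+\log N)\}$ separately.

*Step 1: assets that cannot be placed.* Take $K=1$, $\lambda=0$ and $B=\min\{N,\lfloor n^{3/2}\rfloor\}$. Set $g_i=2/3+i/(3B)$ for $i\le B$ and $g_i=1/3$ for $i>B$.

Consider a sector of size at least $n$ containing one of the first $B$ assets. If it also contains an asset with $i>B$, then $Q\ge1/18$. Otherwise (A.4) gives $Q\ge1/144$. By (A.3), its loss is at least $\kappa^4/1296$. Every admissible partition therefore has $L\ge cB/N$, which proves the first bound.

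*Step 2: loadings with no low-dimensional sectors.* Let

$$
K=8\lceil C_0(T+\log N)\rceil,\qquad q=\min\{n-1,\,K/8\}\ge1,
$$

where $C_0\ge8$ will be fixed below. Given distinct indices $i_0,\ldots,i_q$, call a position $j\ge1$ *new* if $g_{i_j}$ has distance at least $1/2$ from the span of $g_{i_0},\ldots,g_{i_{j-1}}$. We claim that there are unit vectors $g_1,\ldots,g_N\in\mathbb R^K$ for which every such list has at least $q/2$ new positions.

Draw the $g_i$ independently and uniformly from $\{\pm K^{-1/2}\}^K$. Let $P$ be a fixed orthogonal projection of rank at most $K/8$, and let $Z$ be an independent standard normal vector. Using $\cosh x\le e^{x^2/2}$, we obtain

$$
E\,e^{K\|Pg_i\|^2/4}=E\,e^{\sqrt{K/2}\,Z^\top Pg_i}\le E\,e^{\|PZ\|^2/4}\le2^{K/16}.
$$

By Markov's inequality, $\|Pg_i\|^2>3/4$ has probability at most $2^{K/16}e^{-3K/16}\le e^{-K/8}$. Thus, conditional on its predecessors, a position fails to be new with probability at most $e^{-K/8}$.

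A given list has more than $q/2$ failures with probability at most $2^qe^{-Kq/16}$. There are at most $N^{2q}$ lists, and $K\ge64\log N$. The union bound is at most $(2/N^2)^q<1$, which proves the claim. Fix such loadings. This also fixes $\Sigma$.

*Step 3: every sector can trade many factors.* Represent asset $i$ by

$$
h_i=(b,\ \kappa g_i,\ \sigma e_i)\in\mathbb R^{1+K+N},
$$

where $e_i$ is the $i$th coordinate vector, and put $m=(\theta,\lambda,0)$. Then $\Sigma_{ij}=h_i^\top h_j$ and $\mu_i=h_i^\top m$.

For a sector $S$ of size at least $n$, let $h_S$ be the average of its vectors. Let $\Pi_S$ project on the subspace of $\operatorname{span}\{h_i:i\in S\}$ orthogonal to $h_S$. Since $SR_S$ is the length of the projection of $m$ on that span,

$$
D(S):=SR_S^2-\frac{(w_S^\top\mu)^2}{w_S^\top\Sigma w_S}=\|\Pi_Sm\|^2.
$$

Let $J$ project on the middle $K$ coordinates. We show that

$$
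\operatorname{tr}(\Pi_SJ)\ge\kappa^2b^4q/128. \tag{A.7}
$$

Choose distinct $i_0,\ldots,i_q\in S$ and put $\beta_j=h_{i_j}^\top h_S$. Then $b^2/2\le b^2-\kappa^2\le\beta_j\le1$. For each new position $j$, the vector

$$
y_j=\beta_0h_{i_j}-\beta_jh_{i_0}
$$

lies in the range of $\Pi_S$ and has norm at most two. The middle block of $y_j$ is $\kappa(\beta_0g_{i_j}-\beta_jg_{i_0})$. Hence $Jy_j$ has distance at least $\kappa b^2/4$ from the span of the earlier vectors $Jy_l$.

Let $Y$ have these $q'\ge q/2$ vectors as columns. Gram–Schmidt orthogonalization and Hadamard's inequality give

$$
\det(Y^\top JY)\ge(\kappa b^2/4)^{2q'},\qquad 0<\det(Y^\top Y)\le4^{q'}.
$$

By the arithmetic–geometric mean inequality,

$$
\operatorname{tr}(\Pi_SJ)\ge\operatorname{tr}\big((Y^\top Y)^{-1}Y^\top JY\big)\ge q'\left(\frac{\det(Y^\top JY)}{\det(Y^\top Y)}\right)^{1/q'}\ge\frac{q'\kappa^2b^4}{64}.
$$

This proves (A.7).

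*Step 4: the premia cannot be learned.* Give $\lambda$ the prior $N(0,\kappa^2I_K/(4K))$. Condition on all $T$ realizations of the factors and residuals, and on the rule's randomization. The partition is then fixed. The posterior covariance of $\lambda$ is

$$
(4K/\kappa^2+T)^{-1}I_K\succeq\frac{\kappa^2}{5K}I_K.
$$

The posterior mean of $D(S)$ is therefore at least $\kappa^2\operatorname{tr}(\Pi_SJ)/(5K)$. With $\bar D=\sum_{S\in\mathcal P}|S|D(S)/N$, (A.7) gives

$$
E[\bar D]\ge\frac{\kappa^4b^4q}{640K}.
$$

It remains to discard $\|\lambda\|>\kappa$. Put $x=\|\lambda\|^2/\kappa^2$, so that $4Kx\sim\chi_K^2$. When $x>1$, we have $\bar D\le\|m\|^2\le s^2x\le s^2e^{K(x-1)}$. Hence

$$
E[\bar D\,1_{\{x>1\}}]\le s^2\,2^{K/2}e^{-K}\le s^2e^{-K/2}.
$$

When $x\le1$, the market belongs to $\mathcal M_N$ and $L\ge\bar D/s^2$. Every $n$-rule thus has worst-case expected loss at least

$$
\frac{\kappa^4b^4q}{640s^2K}-e^{-K/2}.
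$$

Since $q\ge1$ and $K\ge8C_0\log2$, we can fix $C_0=C_0(\sigma,a,s)$ so that the second term is at most half the first. Finally, $q/K\ge c\min\{1,n/(T+\log N)\}$. This proves the second bound. □

**Proof of Proposition 5:** We may assume $T\ge\log N$, since otherwise (11) follows from $L\le1$. Let $\zeta$ be the largest absolute error among the entries of the sample mean and the unbiased sample covariance matrix.

For normal returns with variances at most one, the standard normal and chi-square tail bounds show that each error exceeds $x$ with probability at most $4\exp(-cT\min\{x,x^2\})$. A union bound over at most $2N^2$ entries, followed by integration, gives $E[\zeta^2]\le C(\log N)/T$.

Choose, measurably, a point $(\nu,\Gamma)$ of the compact set $\mathcal M_N$ nearest to the sample moments in the entrywise maximum norm. The true moments belong to this set, so every entry of $(\nu,\Gamma)$ is within $2\zeta$ of its true value. Run the procedure with these inputs and one group. Lemma 3 gives

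$$
L(\mathcal P)\le C\left(\frac1n+\frac{n^{3/2}}N+n\zeta^2\right),
$$

and taking expectations proves (11). □

## References

Alon, N., M. Krivelevich, B. Sudakov, 2008, Large nearly regular induced subgraphs, *SIAM Journal on Discrete Mathematics* 22, 1325–1337.

Boedihardjo, M., T. Strohmer, R. Vershynin, 2024, Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data, *Foundations of Computational Mathematics* 24, 179–226.

Da, R., S. Nagel, D. Xiu, 2024, The statistical limit of arbitrage, NBER Working Paper 33070.

DeMiguel, V., L. Garlappi, R. Uppal, 2009, Optimal versus naive diversification: How inefficient is the $1/N$ portfolio strategy? *Review of Financial Studies* 22, 1915–1953.

Deville, J.-C., Y. Tillé, 1998, Unequal probability sampling without replacement through a splitting method, *Biometrika* 85, 89–101.

Feng, H., D. Huang, J. Wang, Z. Zhang, 2026, When and why naïve diversification works: A simple diagnostic strategy, arXiv:2607.11054.

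Jain, V., A. Sah, M. Sawhney, 2022, Optimal minimization of the covariance loss, arXiv:2205.01773.

López de Prado, M., 2016, Building diversified portfolios that outperform out of sample, *Journal of Portfolio Management* 42(4), 59–69.

Markowitz, H. M., 1952, Portfolio selection, *Journal of Finance* 7, 77–91.

Nagy, S., C. Schütt, E. M. Werner, 2019, Halfspace depth and floating body, *Statistics Surveys* 13, 52–118.

Noguer i Alonso, M., 2026, The mathematics of heuristic portfolio optimization (HPO), arXiv:2606.12612.

Pflug, G. C., A. Pichler, D. Wozabal, 2012, The $1/N$ investment strategy is optimal under high model ambiguity, *Journal of Banking and Finance* 36, 410–417.

Yuan, M., G. Zhou, 2022, Why naïve $1/N$ diversification is not so naïve, and how to beat it? Working paper, January version.
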